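# Calibrating the unidentifiable: how many subpopulations do destructive measurements need?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many subpopulations must be measured before two destructive techniques can be calibrated against each other? Identifying a general link between them takes as many subpopulations as the first technique has categories. We show that *using* the link takes exponentially fewer. For any link, order $\varepsilon^{-2}\log M$ random overlapping subpopulations force every link consistent with the data to translate a new subpopulation with expected total variation error $\varepsilon$. Here $M$ is the smaller of the two numbers of categories. This count is optimal, and so is the accompanying number of specimens when the two techniques have comparably many categories. We also characterize the number of subpopulations needed for each individual family of subpopulations. Finally, we find, up to a universal constant, the narrowest identified set that any design can achieve for a noisy correspondence between two clusterings.

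---

A cell that has been sequenced by one technique cannot be sequenced again by another, so the techniques cannot be compared specimen by specimen. Loper [1] proposed comparing them subpopulation by subpopulation. Suppose the conditional distribution of the second measurement given the first, called the *link*, is the same in every subpopulation. Then each subpopulation places linear constraints on the link, and the links satisfying them form a polytope. With few subpopulations this polytope can have enormous dimension, yet on single-cell data Loper found that it appeared small.

This leaves three questions about what a few subpopulations can deliver.

- One lab measures a new subpopulation with its own technique. Can it predict what another lab's technique would have shown, even when the link is far from identified?
- We want one reference panel of subpopulations against which any future technique can be calibrated. What determines how large the panel must be?
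- Two clusterings agree except for a small fraction of mislabeled cells. How narrow can the polytope be made?

Theorems 1 and 2 answer the first question. Logarithmically many subpopulations are sufficient and necessary, with no assumption of rank, sparsity or smoothness on the link. Theorem 3 answers the second: the panel size is governed by the logarithm of an effective number of cell types. Theorem 4 answers the third: with $J$ clusters, noise rate $\eta$ and $L$ subpopulations, the best possible diameter has order $\min\{1,\eta J^{2/(L-1)}\}$.

The closest work is [1] and its successor [2], which give asymptotic guarantees for a fixed collection of subpopulations. The same model underlies ecological regression [3] and the work of Wu and Mao [4] on potential outcomes. Those identify the link through a rank condition, which requires as many subpopulations as categories. Sparse recovery [5] needs fewer, but it requires nearly sparse columns. Generalization bounds for learning from label proportions [6] depend on the VC dimension of the classifiers, which here is at least the number of categories. For a binary second measurement, the rate in Theorem 1 follows from standard bounds for linear prediction [7]. Applying the Euclidean bound to each output separately costs a power of the number of outputs. Anshu, Leung and Touchette [8] exploit the rigidity behind the case $L=2$ of Theorem 4.

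Our proofs borrow several ideas. Theorem 1 uses the contraction principle [9] and an entropy bound of the kind found in [7]. Lemma 1 is a simple case of known results on random polytopes [11], and the exponent $\varepsilon^{-4}$ in Theorem 2 is familiar from convex aggregation [12]. Theorem 3 combines Pietsch domination [13] with the covering idea behind Carl's inequality [14]. The perturbation in Lemma 2 is an infinitesimal step of Eldan's stochastic localization [15, 16]. The half-dimension exponent it produces also occurs in polytope approximation [17].

## 1 Mathematical formulation

We use the following model.

- Technique I reports $X\in\Omega_X$ and technique II reports $Y\in\Omega_Y$. These sets are finite, with sizes $K,J\ge2$. We write $M=\min(K,J)$.
- Distributions are row vectors. A *link* is a $K\times J$ stochastic matrix $q$, with entries $q(y|x)$.
- In subpopulation $\ell\in\{1,\dots,L\}$, the measurement $X$ has distribution $p_\ell$ and $Y$ has distribution $h_\ell$.
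- From each subpopulation we measure $n$ independent specimens with technique I and $m$ others with technique II. This gives empirical distributions $\hat p_\ell$ and $\hat h_\ell$.

We write TV for half the $\ell_1$ distance and KL for relative entropy. Logarithms are natural.

The Markov assumption of [1] is that $h_\ell=p_\ell q^*$ for a single link $q^*$. The identified set is

$$\Theta^*=\{q:\ p_\ell q=p_\ell q^*\ \text{ for all }\ell\}.$$

If $q^*$ is strictly positive and $L<K$, this set has dimension at least $(K-L)(J-1)$. No number of specimens will then determine $q^*$.

To speak of a new subpopulation, we suppose in Theorem 1 that $p_1,\dots,p_L$ are drawn independently from an unknown distribution $\Pi$. We say that $\Pi$ has *overlap* $B$ if, for some distribution $\mu$,

$$p(x)\le B\mu(x)\quad\text{for all }x\text{ and }\Pi\text{-almost all }p. \tag{1}$$

This holds whenever each subpopulation makes up at least a fraction $1/B$ of a common parent population, such as a tissue. Neither $\mu$ nor $B$ needs to be known.

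A link $q$ translates a technique I distribution $p$ into the prediction $pq$. We compare links by how differently they translate:

$$\Delta(q,q')=\mathbb E_{p\sim\Pi}\,\mathrm{TV}(pq,pq'),\qquad \Delta_L(q,q')=\frac1L\sum_{\ell}\mathrm{TV}(p_\ell q,p_\ell q').$$

Our first goal is to make $\Delta(q,q^*)$ small for every link that fits the data.

## 2 Algorithm

Define

$$\mathrm{fit}(q)=\frac1L\sum_\ell \mathrm{TV}(\hat p_\ell q,\hat h_\ell),\qquad \hat\Theta=\arg\min_q\ \mathrm{fit}(q).$$

A point of $\hat\Theta$ can be found by linear programming. It does not matter which point we take.

**Theorem 1.** *Let $\Pi$ have overlap $B$. Then*

$$\mathbb E\sup_{q,q'}\big[\Delta(q,q')-\Delta_L(q,q')\big]\le 6\sqrt{\frac{B\log(2M)}{L}}, \tag{2}$$

*where the supremum runs over all pairs of links. In particular, the same bound holds for $\mathbb E\sup_{q,q'\in\Theta^*}\Delta(q,q')$. Moreover, for every $q^*$,*

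$$\mathbb E\sup_{q\in\hat\Theta}\Delta(q,q^*)\le 6\sqrt{\frac{B\log(2M)}{L}}+\sqrt{\frac Kn}+\sqrt{\frac Jm}. \tag{3}$$

*Proof.* See Appendix A. □

Thus accuracy $\varepsilon$ is reached with

$$O\!\left(\frac{B\log M}{\varepsilon^2}\right)\text{ subpopulations}\quad\text{and}\quad O\!\left(\frac{B(K+J)\log M}{\varepsilon^4}\right)\text{ specimens in total.}$$

The polytope may still be very wide, but it is thin in the directions that new subpopulations probe.

The nonnegativity of links is what makes this possible. It lets us read each column of a link as a posterior distribution for $X$. The complexity of one posterior is its divergence from the prior. The average of these divergences is a mutual information, which is at most $\log M$.

The guarantee also tolerates failures of the Markov assumption. For any link $q^*$, the proof gives (3) with the additional term $\frac2L\sum_\ell\mathbb E\,\mathrm{TV}(h_\ell,p_\ell q^*)$.

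Subpopulations are often chosen by hand. In that case a particular point of the polytope still translates well on average.

**Proposition 1.** *Let $p_0=\mu$, and let $p_1,p_2,\dots$ be any sequence with $p_\ell\le B\mu$. Let $q_\ell$ maximize the conditional entropy of $Y$ given $X\sim\mu$ among the links satisfying $p_iq=p_iq^*$ for $0\le i\le\ell$. Then*

$$\sum_{\ell\ge1}\mathrm{KL}(p_\ell q^*\,\|\,p_\ell q_{\ell-1})\le B\,I(X;Y)\le B\log M,$$

*where $I(X;Y)$ is the true mutual information when $X\sim\mu$.*

*Proof.* See Appendix A. □

## 3 Optimality results

We first show that no method needs fewer subpopulations, or fewer technique II specimens, than Theorem 1 does.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $B\ge2$, $0<\varepsilon\le1/300$ and $M\ge(B/\varepsilon)^C$. Then there is a $\Pi$ with overlap $B$ such that any procedure achieving $\mathbb E\,\Delta(\hat q,q^*)\le\varepsilon$ for every $q^*$ needs budgets of at least*

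$$c\,\frac{B\log M}{\varepsilon^2}\ \text{ subpopulations}\qquad\text{and}\qquad c\,\frac{BJ\log M}{\varepsilon^4}\ \text{ technique II specimens.}$$

*This holds even if the procedure knows $\Pi$ and each $p_\ell$ exactly, and chooses subpopulations adaptively from the support of $\Pi$.*

*Proof.* See Appendix B. □

When $K$ and $J$ are comparable, the total number of specimens needed in this regime therefore has exact order $BM\varepsilon^{-4}\log M$. Even joint measurement needs order $BM\varepsilon^{-2}$ specimens, since $\Pi$ may consist of $\lfloor B\rfloor$ point masses, each with its own output distribution to learn. So destroying the specimens costs at most a factor of order $\varepsilon^{-2}\log M$.

Theorem 2 concerns the worst $\Pi$. For a particular $\Pi$, the number of recorded categories may greatly overstate the difficulty. Two definitions capture what matters.

- A list of distributions $p_1,\dots,p_L$ is an *$\varepsilon$-panel* if any two links that agree on it satisfy $\Delta(q,q')\le\varepsilon$, whatever their common finite output set. Let $L^*(\varepsilon)$ be the smallest size of an $\varepsilon$-panel.
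- The *effective number of types* $N(\varepsilon)$ is the smallest $N$ for which there are stochastic matrices $S$ and $T$, of sizes $K\times N$ and $N\times K$, with $\mathbb E_{p\sim\Pi}\mathrm{TV}(p,pST)\le\varepsilon$. In words, we can reduce each cell to one of $N$ types and regenerate it without much changing a typical subpopulation.

**Theorem 3.** *For every $\Pi$ with overlap $B$ and every $0<\varepsilon<1$,*

$$\frac{\log N(3\varepsilon)}{\log(4/\varepsilon)}\ \le\ L^*(\varepsilon)\ \le\ \left\lceil\frac{144\,B\log(2N(\varepsilon/8))}{\varepsilon^2}\right\rceil .$$

*Proof.* See Appendix C. □

Neither bound involves $K$ or $J$. The upper bound comes from a panel drawn at random from $\Pi$, while the lower bound applies to every panel, however it is designed.

Finally we ask how well the joint distribution itself can be pinned down. Let $\mu$ be uniform on $\Omega_X$, and let $f:\Omega_X\to\Omega_Y$ sort the $K$ categories into $J$ groups of equal size. Technique II reports $f(X)$, except that a fraction $\eta\in[0,1]$ of cells receive a random label:

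$$q^*(y|x)=(1-\eta)\mathbf 1\{y=f(x)\}+\eta/J. \tag{4}$$

We measure $\operatorname{diam}\Theta^*$ by total variation between the joint distributions $\mu(x)q(y|x)$.

**Theorem 4.** *There is a universal constant $c>0$ such that, for the link (4) and $2\le L\le K/2$,*

$$c\min\{1,\ \eta J^{2/(L-1)}\}\ \le\ \inf_{p_1,\dots,p_L}\operatorname{diam}\Theta^*\ \le\ \min\{1,\ 4\eta J^{2/(L-1)}\},$$

*where the infimum runs over all subpopulations whose average is $\mu$. The design giving the upper bound depends only on the groups, not on their labels. In particular, when $J=K$ one design works for every $f$.*

*Proof.* See Appendix D. □

Two subpopulations can therefore make the polytope narrow exactly when $\eta\ll J^{-2}$. Order $\log J$ subpopulations bring its diameter down to order $\eta$. Going further, all the way to $K/2$ subpopulations, gains only a constant factor.

## 4 Conclusions

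Identifying a link and being able to use it have very different costs. The first generally takes $K$ subpopulations. The second takes a number that grows like the logarithm of the effective number of cell types, and no design avoids this logarithm. When two clusterings nearly agree, a logarithmic number of well-chosen subpopulations also pins down the whole joint distribution to the order of the noise.

The results have limits. The constants are not optimized, and the bound in Theorem 1 is too large to certify the particular dataset in [1]. We have not determined the optimal number of technique I specimens when $K$ is much larger than $J$. When $J<K$ and the groups are unknown, the lower bound in Theorem 4 still applies, but we do not know the best achievable diameter.

## A Proofs of Theorem 1 and Proposition 1

We first fix notation.

- Let $\bar p=\mathbb E_\Pi\, p$ and $\lambda=(\mu+\bar p)/2$. Discard every $x$ with $\lambda(x)=0$.
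- Let $r=p/\lambda$ and $r_\ell=p_\ell/\lambda$. By (1), $0\le r(x)\le2B$. Also $\mathbb E\,r(x)\le2$, so $\mathbb E\,r(x)^2\le4B$.
- For a vector $v$, let $F(v)=\mathbb E|\langle r,v\rangle|-\frac1L\sum_\ell|\langle r_\ell,v\rangle|$.
- Let $t=\sqrt{L\log(2M)/(9B)}$. We may assume $4tB\le L$, since otherwise the right side of (2) exceeds 1.
- Let $Z=\sup_{b,v}\,[F(v)-\mathrm{KL}(b\|\lambda)/t]$. The supremum runs over distributions $b$ and vectors $v$ with $|v|\le b$ entrywise.

*Proof of Theorem 1.* We begin by reducing pairs of links to single posteriors. Given $q,q'$, put $\bar q=(q+q')/2$ and $\nu=\lambda\bar q$. For each $y$ with $\nu(y)>0$, put

$$b_y(x)=\frac{\lambda(x)\bar q(y|x)}{\nu(y)},\qquad v_y(x)=\frac{\lambda(x)\,(q(y|x)-q'(y|x))}{2\nu(y)}.$$

Then $b_y$ is a distribution, $|v_y|\le b_y$, and $\mathrm{TV}(pq,pq')=\sum_y\nu(y)|\langle r,v_y\rangle|$. The sum $\sum_y\nu(y)\mathrm{KL}(b_y\|\lambda)$ is the mutual information of the joint distribution $\lambda(x)\bar q(y|x)$, so it is at most $\log M$. Hence, for all $q,q'$ simultaneously,

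$$\Delta(q,q')-\Delta_L(q,q')=\sum_y\nu(y)F(v_y)\le Z+\frac{\log M}{t}. \tag{5}$$

Next we bound $\mathbb EZ$. Let $\sigma_\ell$ be independent uniform signs. Symmetrization, with half of the penalty assigned to each copy of the sample, gives

$$\mathbb EZ\le\mathbb E\sup_{b,v}\Big[\frac2L\sum_\ell\sigma_\ell|\langle r_\ell,v\rangle|-\frac{\mathrm{KL}(b\|\lambda)}t\Big].$$

The absolute values can be removed one sign at a time. Indeed, for any bounded functions $A,a$ on an index set,

$$\mathbb E_\sigma\sup_i\,[A_i+\sigma|a_i|]=\tfrac12\sup_{i,j}\,[A_i+A_j+|a_i|-|a_j|]\le\tfrac12\sup_{i,j}\,[A_i+A_j+|a_i-a_j|]=\mathbb E_\sigma\sup_i\,[A_i+\sigma a_i].$$

Put $\xi=\frac2L\sum_\ell\sigma_\ell r_\ell$. Since $\langle\xi,v\rangle\le\langle|\xi|,b\rangle$, the Gibbs variational formula and Jensen's inequality give

$$\mathbb EZ\le\frac1t\,\mathbb E\log\sum_x\lambda(x)e^{t|\xi(x)|}\le\frac1t\log\max_x\mathbb E\,e^{t|\xi(x)|}.$$

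We have $2t\,r(x)/L\le1$, and $\cosh z\le1+\frac9{16}z^2$ for $|z|\le1$. Therefore

$$\mathbb E\,e^{t|\xi(x)|}\le2\big(\mathbb E\cosh(2t\,r(x)/L)\big)^L\le2e^{9Bt^2/L}.$$

By (5), the left side of (2) is at most $\log(2M)/t+9Bt/L=6\sqrt{B\log(2M)/L}$. This proves (2). The claim about $\Theta^*$ follows because $\Delta_L$ vanishes there.

For (3), let

$$e=\frac1L\sum_\ell\big[\mathrm{TV}(\hat p_\ell,p_\ell)+\mathrm{TV}(p_\ell q^*,h_\ell)+\mathrm{TV}(h_\ell,\hat h_\ell)\big].$$

The middle terms vanish under the Markov assumption. Links contract total variation, so the triangle inequality gives $\mathrm{fit}(q^*)\le e$ and $\Delta_L(q,q^*)\le\mathrm{fit}(q)+e$ for every $q$. Thus $\Delta_L(q,q^*)\le2e$ throughout $\hat\Theta$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{TV}(\hat p_\ell,p_\ell)\le\tfrac12\sqrt{K/n},\qquad \mathbb E\,\mathrm{TV}(\hat h_\ell,h_\ell)\le\tfrac12\sqrt{J/m}.$$

Combining these bounds with (2) proves (3). □

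*Proof of Proposition 1.* We use Csiszár's identity [10]. On a finite set, let $Q$ be a strictly positive distribution. Let $P^*$ minimize $\mathrm{KL}(\cdot\|Q)$ over a nonempty family of distributions defined by linear equalities. Then every $P$ in the family satisfies $\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|P^*)+\mathrm{KL}(P^*\|Q)$.

Discard every $x$ with $\mu(x)=0$, and apply the identity to the joint distributions $\mu(x)q(y|x)$, with $Q(x,y)=\mu(x)/J$. Let $H_\ell$ be the conditional entropy under $q_\ell$. The link $q_\ell$ satisfies the constraints defining $q_{\ell-1}$, so

$$\sum_x\mu(x)\,\mathrm{KL}\big(q_\ell(\cdot|x)\,\|\,q_{\ell-1}(\cdot|x)\big)=H_{\ell-1}-H_\ell.$$

Since $p_\ell q^*=p_\ell q_\ell$ and $p_\ell\le B\mu$, joint convexity of KL gives

$$\mathrm{KL}(p_\ell q^*\|p_\ell q_{\ell-1})\le B(H_{\ell-1}-H_\ell).$$

Now sum over $\ell$. We have $H_0=H(Y)$ and $H_\ell\ge H(Y|X)$, where both right sides are computed under the true link. □

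## B Proof of Theorem 2

We build subpopulations for which almost every table of small independent perturbations is generated by some link. Measuring one of them then tells us almost nothing about the others. The parameters are as follows.

- Let $s=\lfloor(300\varepsilon)^{-2}\rfloor$, $k=\lfloor(\log M)/20\rfloor$, $d=ks$ and $a=1/(4\sqrt s)$. Then $75\varepsilon\le a\le1/4$.
- Let $G=\lfloor B/2\rfloor$ and $U=\lfloor(J-1)/2\rfloor$.
- Let $V\subset\{\pm1\}^d$ be the set given by Lemma 1 below.

We have $11^k\le M^{1/8}$. So if the universal constant $C$ is large enough, then $k\ge(\log M)/40$ and both $|V|$ and $G$ are at most $M^{1/4}$. Enlarging $C$ if necessary, we get $G|V|\le K$ and $G|V|^2/U\le1/8$.

*Proof.* We first construct $\Pi$. For each $w\in\{\pm1\}^d$, Lemma 1 provides a distribution $b_w$ on $V$ with mean $aw$. Let $\bar b$ be the average of all the $b_w$, and let $\lambda$ be the equal mixture of $\bar b$ and the uniform distribution on $V$. Then $\lambda$ has mean zero.

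Identify part of $\Omega_X$ with $\{1,\dots,G\}\times V$; the other categories get probability zero. For $g\le G$ and $i\le d$, define the distribution

$$p_{g,i}(g',v)=\mathbf 1\{g'=g\}\,\lambda(v)(1+v_i).$$

Let $\Pi$ be uniform on these $Gd$ subpopulations. It satisfies (1) with $\mu(g,v)=\lambda(v)/G$.

Next we construct the links. Use the outputs $(j,+)$ and $(j,-)$ for $j\le U$, together with one further output $\circ$. Draw vectors $\theta_{g,j}\in\{\pm1\}^d$ independently and uniformly, and set

$$q_\theta\big((j,\pm)\,\big|\,(g,v)\big)=\frac{b_{\pm\theta_{g,j}}(v)}{8U\lambda(v)}.$$

Call $\theta$ *valid* if these entries sum to at most 1 in every row. In that case we give the remaining mass to $\circ$ and obtain a link.

Each row sum consists of $U$ independent terms lying in $[0,|V|/(2U)]$, and its mean is at most $1/2$. Its variance is therefore at most $|V|/(4U)$. By Chebyshev's inequality and a union bound, $\theta$ is invalid with probability at most $G|V|^2/U\le1/8$.

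For valid $\theta$, subpopulation $(g,i)$ has technique II distribution

$$h^\theta_{g,i}(j,\pm)=\frac{1\pm a\theta_{g,j,i}}{8U},\qquad h^\theta_{g,i}(\circ)=\frac34. \tag{6}$$

Formula (6) defines distributions for every $\theta$, so we may run any procedure on data from (6) whether or not $\theta$ is valid.

From the procedure's output $\hat q$, guess $\theta_{g,j,i}$ by the sign of $(p_{g,i}\hat q)(j,+)-(p_{g,i}\hat q)(j,-)$, breaking ties arbitrarily. A wrong guess contributes at least $a/(8U)$ to $\mathrm{TV}(p_{g,i}\hat q,h^\theta_{g,i})$. So if $W$ is the fraction of wrong guesses, then

$$\Delta(\hat q,q_\theta)\ge aW/8\quad\text{for valid }\theta. \tag{7}$$

We claim that $\mathbb EW\ge1/4$ in each of two cases.

- *The procedure visits at most $Gd/2$ subpopulations.* Given the data, the signs belonging to unvisited subpopulations remain uniform. At least half of all signs are of this kind, and each is guessed wrongly with probability $1/2$.

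- *The procedure measures at most $m_0=GdU/(2a^2)$ specimens with technique II.* Flipping $\theta_{g,j,i}$ changes only $h^\theta_{g,i}$, and changes it by KL divergence $\frac a{4U}\log\frac{1+a}{1-a}\le a^2/U$. By the chain rule, the flip changes the distribution of the whole experiment by KL divergence at most $a^2/U$ times the expected number of specimens taken from $(g,i)$. Averaged over $\theta$ and $(g,j,i)$, this is at most $m_0a^2/(GdU)=1/2$. By Pinsker's and Jensen's inequalities, the average total variation between the two experiments is at most $1/2$. The two-point testing bound then gives $\mathbb EW\ge\frac12(1-\frac12)$.

In either case $\mathbb E[W\mathbf 1\{\theta\text{ valid}\}]\ge1/8$. By (7), some valid $\theta$ has $\mathbb E\,\Delta(\hat q,q_\theta)\ge a/64>\varepsilon$.

A successful procedure thus needs more than $Gks/2$ subpopulations and more than $m_0=8Gks^2U$ specimens. These have the orders claimed. □

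**Lemma 1.** *Let $k,s$ be positive integers, $d=ks$ and $a=1/(4\sqrt s)$. There is a set $V=-V\subset\{\pm1\}^d$ with $|V|\le2\lceil11^kd\log(3/a)\rceil$ whose convex hull contains $[-a,a]^d$.*

*Proof.* Fix $u$ with $\|u\|_1=1$ and split it into $k$ blocks $u^{(j)}$ of length $s$. Let $\sigma$ be a uniform sign vector, split in the same way. The fourth moment of $\langle u^{(j)},\sigma^{(j)}\rangle$ is at most $3\|u^{(j)}\|_2^4$. So the Paley–Zygmund inequality and symmetry give

$$\mathbb P\big(\langle u^{(j)},\sigma^{(j)}\rangle\ge\|u^{(j)}\|_2/2\big)\ge3/32>1/11.$$

The blocks are independent and $\|u^{(j)}\|_2\ge\|u^{(j)}\|_1/\sqrt s$. Hence $\langle u,\sigma\rangle\ge2a$ with probability greater than $11^{-k}$.

The $\ell_1$ unit sphere has an $a$-net of size at most $(3/a)^d$. By a union bound, some set of at most $\lceil11^kd\log(3/a)\rceil$ sign vectors contains, for each net point $u$, a vector $\sigma$ with $\langle u,\sigma\rangle\ge2a$. Let $V$ consist of these vectors and their negatives. Then $\max_{v\in V}\langle u,v\rangle\ge a\|u\|_1$ for every $u$. The right side is the support function of $[-a,a]^d$, which proves the inclusion. □

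## C Proof of Theorem 3

*Proof.* For the upper bound, take $S,T$ attaining $N=N(\varepsilon/8)$, and draw $p_1,\dots,p_L$ from $\Pi$. The distributions $pS$ live on $N$ categories and satisfy $pS\le B\mu S$.

Let $Z'$ be the supremum in (2) for this reduced family, taken also over all finite output sets. By Theorem 1 and monotone convergence, $\mathbb EZ'\le6\sqrt{B\log(2N)/L}$. If $q,q'$ agree on the panel, then applying the definition of $Z'$ to $Tq$ and $Tq'$ gives

$$\begin{aligned}\Delta(q,q')&\le\frac\varepsilon4+\mathbb E_p\,\mathrm{TV}(pSTq,pSTq')\\&\le\frac\varepsilon4+Z'+\frac1L\sum_\ell\mathrm{TV}(p_\ell STq,p_\ell STq')\\&\le\frac\varepsilon4+Z'+\frac2L\sum_\ell\mathrm{TV}(p_\ell ST,p_\ell).\end{aligned}$$

The last line does not depend on $q,q'$. Its expectation is at most $\varepsilon/2+6\sqrt{B\log(2N)/L}$, which is at most $\varepsilon$ for the stated $L$. So some realization is an $\varepsilon$-panel.

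For the lower bound, let $p_1,\dots,p_L$ be any $\varepsilon$-panel. We work with functions on the support of $\bar p=\mathbb E_\Pi\,p$, extended by zero elsewhere. Let

$$E=\{g:\ \langle p_\ell,g\rangle=0\text{ for all }\ell\},\qquad \|g\|=\mathbb E_p|\langle p,g\rangle|.$$

Suppose $g_1,\dots,g_k\in E$ satisfy $\sum_i|g_i(x)|\le1$ for all $x$. Write $g_i^\pm$ for their positive and negative parts, and define two links by

$$q((i,\pm)|x)=g_i^\pm(x),\qquad q'((i,\pm)|x)=g_i^\mp(x),$$

sending the remaining mass to one further output. These links agree on the panel, so $\sum_i\|g_i\|=\Delta(q,q')\le\varepsilon$.

By homogeneity, the vectors $\big(\sum_i(\|g_i\|-\varepsilon|g_i(x)|)\big)_x$, over all finite families in $E$, form a convex cone that misses the open positive orthant. Separating the two sets gives a distribution $\psi$ such that

$$\|g\|\le\varepsilon\sum_x\psi(x)|g(x)|\quad\text{for all }g\in E.$$

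This is Pietsch's argument [13].

Now put $r=p/\bar p$, $\omega=\varepsilon\psi/\bar p$ and $R(x)=(p_\ell(x)/\bar p(x))_{\ell}\in\mathbb R^L$. Then $\mathbb E_p\,r(x)=1$ and $\sum_x\bar p(x)\omega(x)=\varepsilon$. Substituting $g=v/\bar p$, we obtain

$$\sum_xv(x)R(x)=0\quad\Longrightarrow\quad\mathbb E_p|\langle r,v\rangle|\le\sum_x\omega(x)|v(x)|. \tag{8}$$

Let $\mathcal G=\{x:\omega(x)\le1\}$, and let $Q$ be the convex hull of $\pm R(\mathcal G)$. The set $Q$ is the unit ball of a norm on a space of dimension at most $L$. By the volume bound for nets, we can partition $\mathcal G$ into at most $(3/\varepsilon)^L$ classes whose images under $R$ have diameter at most $2\varepsilon$ in this norm.

If $x,x'$ share a class, then $R(x)-R(x')=\sum_{z\in\mathcal G}u(z)R(z)$ for some $u$ supported on $\mathcal G$ with $\|u\|_1\le2\varepsilon$. Apply (8) to $v=\delta_x-\delta_{x'}-u$. Since $\omega\le1$ on $\mathcal G$ and $\mathbb E_p|\langle r,u\rangle|\le\|u\|_1$, we get

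$$\mathbb E_p|r(x)-r(x')|\le\omega(x)+\omega(x')+4\varepsilon. \tag{9}$$

Let $\{\omega>1\}$ be one more class, if it is nonempty. Inequality (9) holds there too, because its left side is at most 2.

Let $S$ send each $x$ to its class, treating categories outside the support of $\bar p$ arbitrarily. Let $T$ resample from $\bar p$ within the class. Draw $X\sim\bar p$ and pass it through $ST$ to obtain $X'$, which also has distribution $\bar p$. By Jensen's inequality and (9),

$$\mathbb E_p\,\mathrm{TV}(p,pST)\le\tfrac12\,\mathbb E\,|r(X)-r(X')|\le3\varepsilon.$$

Thus $N(3\varepsilon)\le(3/\varepsilon)^L+1\le(4/\varepsilon)^L$. □

## D Proof of Theorem 4

We restate the problem in terms of joint distributions.

- Let $d=L-1$ and $R(x)=(p_\ell(x)/\mu(x))_{\ell\le d}\in\mathbb R^d$.
- Identify a link $q$ with $\gamma(x,y)=\mu(x)q(y|x)$, and write $\gamma^*$ for the true joint distribution.
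- The $p_\ell$ average to $\mu$. So $\Theta^*$ consists of those $\gamma\ge0$ with $X$-marginal $\mu$ for which $\sum_x\gamma(x,y)$ and $\sum_x\gamma(x,y)R(x)$ take their true values for every $y$.
- Let $\rho=\max_{\gamma\in\Theta^*}\gamma\{y\ne f(x)\}$.

*Proof.* For the upper bound, choose points $z_y$, $y\in\Omega_Y$, in the unit ball of $\mathbb R^d$ with pairwise distances at least $J^{-1/d}$. They exist because a maximal set with this separation has at least $J$ points, by comparing volumes. Let $\bar z$ be their average and set

$$p_\ell(x)=\mu(x)\Big(1+\frac{(z_{f(x)}-\bar z)_\ell}{2L}\Big)\quad(\ell\le d),\qquad p_L=L\mu-\sum_{\ell\le d}p_\ell.$$

These are distributions with average $\mu$, and $z_{f(x)}$ is an affine function of $R(x)$. Expanding the square shows that $\mathbb E_\gamma|z_{f(X)}-z_Y|^2$ is constant on $\Theta^*$. Under $\gamma^*$ it is at most $2\eta$. By Markov's inequality, $\rho\le2\eta J^{2/d}$.

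Every member of $\Theta^*$ lies within $\rho$ of the distribution of $(X,f(X))$. Hence $\operatorname{diam}\Theta^*\le4\eta J^{2/d}$. Relabeling the groups only relabels the points $z_y$, so the same design works for all labelings.

For the lower bound, fix any design and assume $\eta>0$. We first compare the diameter with $\rho$. The polytope $\Theta^*$ is defined by nonnegativity and at most $K+L(J-1)$ independent equations. A vertex therefore has at least $(K-L)(J-1)\ge KJ/4$ zero entries. Every entry of $\gamma^*$ is at least $\eta/(KJ)$, so $\operatorname{diam}\Theta^*\ge\eta/4$.

We also have $\eta/2\le\gamma^*\{y\ne f(x)\}\le\eta$. This gives $\rho\ge\eta/2$ and $\operatorname{diam}\Theta^*\ge\rho-\eta$. Together,

$$\operatorname{diam}\Theta^*\ge\max\{\eta/4,\ \rho-\eta\}\ge\rho/5.$$

If $\rho\ge1/32$ we are done. So suppose $\rho<1/32$, which implies $\eta<1/16$.

By linear programming duality, there is a function

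$$D(x,y)=\psi(x)+\alpha(y)-\langle\theta(y),R(x)\rangle\quad\text{with}\quad D(x,y)\ge\mathbf 1\{y\ne f(x)\} \tag{10}$$

and $\mathbb E_{\gamma^*}D=\rho$. Put $\beta(x)=D(x,f(x))\ge0$. For a distribution $\pi$ on $\Omega_X$, let $H_f(\pi)$ be the entropy of $f(X)$ when $X\sim\pi$, and let

$$A(\pi)=\sum_{x,x'}\pi(x)\pi(x')D(x,f(x')).$$

By (4), $\rho=(1-\eta)\mathbb E_\mu\beta+\eta A(\mu)$. Thus $\mathbb E_\mu\beta\le2\rho$ and $A(\mu)\le\rho/\eta$.

By Markov's inequality, the set $\mathcal G=\{x:\beta(x)\le1/8\}$ has $\mu(\mathcal G)\ge1/2$. So $\pi_0=\mu(\cdot\,|\,\mathcal G)$ satisfies $\pi_0\le2\mu$. It follows that

$$H_f(\pi_0)\ge\log(J/2),\qquad 1+A(\pi_0)\le1+4\rho/\eta\le6\rho/\eta.$$

Lemma 2 now gives $\log(J/2)\le\frac d2\log(6\rho/\eta)+10d$. Hence $\rho\ge\eta J^{2/d}/(24e^{20})$, which completes the proof. □

**Lemma 2.** *Let $d\ge1$, let $D$ satisfy (10), and let $\mathcal G=\{x:\beta(x)\le1/8\}$. Then every distribution $\pi$ on $\mathcal G$ satisfies*

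$$H_f(\pi)\le\frac d2\log(1+A(\pi))+10d.$$

*Proof.* Define the nonnegative, increasing, concave function

$$\varphi(A)=\frac d2\log(1+A)+\frac{6dA}{1+A},\qquad A\ge0.$$

Let $\pi$ maximize $H_f-\varphi\circ A$ over distributions on $\mathcal G$, and let $c^*$ be the maximum value. It suffices to show $c^*\le4d$, so we may assume $c^*>0$.

We first show that $A(\pi)\le1/4$. Let $u_1,\dots,u_k$, with $k\le d$, be an orthonormal basis in $L^2(\pi)$ for the span of the coordinates of $R-\mathbb E_\pi R$. For small $|t|$, each $\pi(1+tu_i)$ is a distribution on $\mathcal G$. Along these paths, the second derivatives at $t=0$ are as follows.

- For $H_f$ it is $-\mathbb E_\pi\big[(\mathbb E_\pi[u_i\,|\,f(X)])^2\big]$, which is at least $-1$.
- For $A$ it is $-2\langle\mathbb E_\pi[u_i\,\theta(f(X))],\,\mathbb E_\pi[u_iR]\rangle$, by (10).

Since $R-\mathbb E_\pi R=\sum_iu_i\,\mathbb E_\pi[u_iR]$ in $L^2(\pi)$, the second derivatives of $A$ sum to

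$$-2\,\mathbb E_\pi\langle\theta(f(X)),\,R-\mathbb E_\pi R\rangle=-2\big(A(\pi)-\mathbb E_\pi\beta\big).$$

At a maximizer, the second derivative of $H_f-\varphi\circ A$ along each path is nonpositive. Summing over $i$, and using $\varphi''\le0$ and $\beta\le1/8$, we obtain

$$2\varphi'(A)\,(A-1/8)\le d\qquad\text{at }A=A(\pi).$$

Explicitly, this says $(13+A)(A-1/8)\le(1+A)^2$. It forces $A\le7/29<1/4$.

Now let $1-\delta$ be the largest probability of any value of $f(X)$ under $\pi$. We have $\delta>0$, because $H_f(\pi)\ge c^*>0$. For independent $X,X'\sim\pi$, inequality (10) gives

$$\delta\le\mathbb P(f(X)\ne f(X'))\le A(\pi)\le1/4.$$

Let $\pi'$ be $\pi$ conditioned on $f(X)$ avoiding its most likely value. Since $\pi'\le\pi/\delta$ and $D\ge0$, we have $A(\pi')\le1/(4\delta^2)$. The definition of $c^*$, together with $\log(1+z^2)\le z$ for $z\ge0$, gives

$$H_f(\pi')\le c^*+6d+\frac d{4\delta}.$$

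By the chain rule for entropy,

$$c^*\le H_f(\pi)\le\log2+\delta H_f(\pi')\le\log2+\frac{c^*}4+\frac{7d}4.$$

Therefore $c^*\le\frac43(\log2+\frac74d)<4d$. □
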